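# A Bai–Yin Law and a Localization Transition for Over-specified Huber Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rules for selecting the number of factors compare a fitted factor with what noise alone can produce. For least squares, this benchmark is the Bai–Yin law. We determine it for the element-wise Huber loss. Under i.i.d. symmetric errors with finite variance, and with no compactness restriction on the estimator, we give an exact first-order formula for the decrease in the minimized loss when one superfluous factor is added. The formula has a phase transition in the aspect ratio of the panel. Below a critical ratio, the Bai–Yin law holds with an explicit constant and the common components remain uniformly consistent. Above it, the decrease is strictly larger and the extra factor spoils the fit of an entire date or series. Both phases occur for Gaussian errors, and only the second occurs for a standard contaminated normal law.

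## 1. Introduction

The number of factors in a panel of $N$ series and $T$ dates is usually chosen by fitting too many and discarding those that look like noise. Calibrating such a rule requires knowing how much a superfluous factor explains. For principal component analysis (PCA), the answer comes from the Bai–Yin law: a matrix of i.i.d. centered errors with unit variance and finite fourth moment has squared spectral norm close to $(\sqrt N+\sqrt T)^2$ (Yin et al., 1988). This spectral edge underlies the criterion of Onatski (2010). Over-specified PCA is studied further by Moon and Weidner (2015), Barigozzi and Cho (2020) and Liao et al. (2026).

For heavy-tailed panels, He et al. (2023) minimize an element-wise Huber loss. They select the factor number by thresholding the variances of the fitted factors, after showing that over compact parameter sets a superfluous factor has variance $O_p(1/\min\{N,T\})$. Chen et al. (2021) obtained this order for the quantile loss, and Liu (2026) allows dependent errors. These results give no constant. Exact limits for non-quadratic rank-one fits are known when all fitted entries are constrained to be small, so that the loss is effectively quadratic (Grant et al., 2025).

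We ask how much one superfluous Huber factor gains, and what it looks like. A quadratic expansion suggests the Bai–Yin law for the matrix of clipped errors. But the extra factor can also reproduce the errors of a single date. This gains an amount of the same order and is invisible to the expansion. The two strategies can be mixed, over any number of dates and series.

This work makes three contributions. First, we find the exact first-order value of the global minimum of this non-convex problem. Secondly, we show that a critical aspect ratio separates a Bai–Yin phase from a localized phase. In the former, we obtain the exact size of the statistic thresholded by He et al. (2023). Thirdly, we bound the critical ratio. In particular, a sufficiently large fixed Huber parameter gives the Bai–Yin law under two moments, whereas least squares needs essentially four (Bai et al., 1988).

Two ideas in the proof are borrowed. Splitting a vector into localized and delocalized parts is used in large deviations for Wigner matrices (Augeri et al., 2021; Cook et al., 2023). Matching a Gaussian comparison bound by approximate message passing (AMP) follows Montanari and Richard (2016), and requires a stability condition of the kind in Bolthausen (2014). Such a condition can fail in non-convex problems. The key observation here, Lemma A.4, is that convexity of the loss and the scale indeterminacy of a factor force it to hold at the optimum.

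Section 2 defines the estimator and a scalar variational problem. Section 3 states the results, Section 4 evaluates them for three error laws, and Section 5 concludes. The proofs are in the Appendix.

We write $n=N+T$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, or the $L^2$ norm of a random variable. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_\infty$ is the largest absolute entry. The $i$th row of a matrix $A$, written as a column, is $A_i$.

## 2. Methodology

### 2.1 The Over-specified Huber Estimator

Consider the model
$$Y_{it}=l_{0i}^\top f_{0t}+\epsilon_{it},\qquad i\le N,\ t\le T,$$
with $r\ge0$ factors and common component $\Theta_0=L_0F_0^\top$. Fix $\tau>0$. The Huber loss is $H(x)=x^2/2$ for $|x|\le\tau$ and $H(x)=\tau|x|-\tau^2/2$ otherwise, and $\psi=H'$. Define
$$Q_k=\min_{\operatorname{rank}\Theta\le k}\ \sum_{i,t}H(Y_{it}-\Theta_{it}).$$
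The minimum is attained, because the loss is coercive and the constraint set is closed.

Let $\widehat\Theta=\widehat L\widehat F^\top$ be any minimizer for $k=r+1$. Normalize it so that $\widehat L^\top\widehat L/N=I$ and $\widehat F^\top\widehat F/T=\operatorname{diag}(\widehat d_1,\dots,\widehat d_{r+1})$, with non-increasing entries. The rank minimization rule of He et al. (2023) counts the $\widehat d_j$ above a threshold. We study $Q_r-Q_{r+1}$, the variance $\widehat d_{r+1}$, and the worst error over dates and series,
$$\mathcal E=\max\Big\{\max_t\frac1N\sum_i(\widehat\Theta-\Theta_0)_{it}^2,\ \max_i\frac1T\sum_t(\widehat\Theta-\Theta_0)_{it}^2\Big\}.$$

### 2.2 A Scalar Variational Problem

Let $\epsilon,\epsilon_1,\epsilon_2,\dots$ be independent copies of the error, and let $g\sim\mathcal N(0,1)$ be independent of them. Put
$$\sigma^2=\mathbb E\psi(\epsilon)^2,\qquad \kappa=\mathbb P(|\epsilon|<\tau),\qquad V=\sigma^2/\kappa .$$
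For $b\in\mathbb R^k$, define the random concave function
$$h_b(x)=\sum_{j\le k}\{H(\epsilon_j)-H(\epsilon_j-b_jx)\}.$$
Let $\mathcal X_k$ be the set of random variables $X=X(g,\epsilon_1,\dots,\epsilon_k)$ with $\|X\|\le1$. For $m\in[0,1]$, set
$$J(m)=\sup\{\mathbb Eh_b(X):\ k\ge1,\ b\in\mathbb R^k,\ X\in\mathcal X_k,\ \mathbb E[gX]\ge m\}.$$

Here $X$ represents a typical loading on the extra factor. The vector $b$ lists the values of that factor on $k$ exceptional dates, and $g$ summarizes all other dates. Thus $J(m)$ is the gain per series available from exceptional dates while the loading keeps correlation $m$ with the rest of the panel. Clearly $J\ge0$, and $J(1)=0$ for symmetric errors. Finally, define
$$\Lambda=\sup_{m_1,m_2\in[0,1]}\Big\{\frac V2\big(\sqrt N\,m_1+\sqrt T\,m_2\big)^2+NJ(m_1)+TJ(m_2)\Big\}.\tag{2.1}$$
The choice $m_1=m_2=1$ gives the Bai–Yin value $\Lambda_{BY}=\frac V2(\sqrt N+\sqrt T)^2$.

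## 3. Theoretical Properties

### 3.1 Technical Assumptions

**Assumption 1.** The number $r$ is fixed. The vectors $l_{0i}$ and $f_{0t}$ are deterministic and uniformly bounded. The eigenvalues of $L_0^\top L_0/N$ and $F_0^\top F_0/T$ are bounded away from zero.

**Assumption 2.** The errors are i.i.d. from a fixed symmetric law with $0<\mathbb E\epsilon^2<\infty$, $\kappa>0$ and $\mathbb P(|\epsilon|=\tau)=0$.

**Assumption 3.** $N,T\to\infty$ and $N/T\to\gamma\in(0,\infty)$. We write $\rho=\max\{\gamma,1/\gamma\}$.

Assumption 1 is the usual strong factor condition, and it restricts only the true parameters. Unlike He et al. (2023), we require identically distributed errors, but we need neither a density nor a compact parameter space.

### 3.2 Asymptotic gain of a superfluous factor

**Theorem 3.1.** *Under Assumptions 1–3, the function $J$ is finite, and*
$$\sum_{i,t}H(\epsilon_{it})-Q_r=\frac V2\,rn+o_p(n),\qquad Q_r-Q_{r+1}=\Lambda+o_p(n).$$

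Hence $\Lambda$ is the critical penalty per factor. For any $\eta>0$, a criterion $Q_k+kP$ prefers $r$ to $r+1$ with probability tending to one if $P\ge(1+\eta)\Lambda$, and prefers $r+1$ if $P\le(1-\eta)\Lambda$.

The moment exponent two cannot be lowered. For $r=0$, fitting the largest error gives $Q_0-Q_1\ge H(\max|\epsilon_{it}|)$. This is of larger order than $n$ whenever $x^2\mathbb P(|\epsilon|>x)\to\infty$.

### 3.3 The localization transition

Put $j(m)=2J(m)/V-(1-m^2)$. The expression in braces in (2.1) equals
$$\Lambda_{BY}+\frac V2\sqrt{NT}\,\Big[\sqrt{N/T}\,j(m_1)+\sqrt{T/N}\,j(m_2)-2(1-m_1m_2)\Big].\tag{3.1}$$
Let $\rho^*$ be the supremum of those $\varrho\ge1$ for which
$$\varrho^{1/2}j(m_1)+\varrho^{-1/2}j(m_2)\le2(1-m_1m_2)\quad\text{for all }m_1,m_2\in[0,1],\tag{3.2}$$
with $\rho^*=0$ if there are none. It depends only on $\tau$ and the error law.

**Theorem 3.2.** *Let Assumptions 1–3 hold.*

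*(i) If $\rho<\rho^*$, then $Q_r-Q_{r+1}=\Lambda_{BY}+o_p(n)$, $\mathcal E=o_p(1)$, and*
$$\widehat d_{r+1}=\frac{\sigma^2}{\kappa^2}\Big(\frac1{\sqrt N}+\frac1{\sqrt T}\Big)^2(1+o_p(1)).$$

*(ii) If $\rho>\rho^*$, there is $c>0$ such that, with probability tending to one, $Q_r-Q_{r+1}\ge\Lambda_{BY}+cn$ and $\mathcal E\ge c$.*

In case (ii), a test that compares $Q_r-Q_{r+1}$ with a critical value $(1+o(1))\Lambda_{BY}$ has asymptotic size one. The next theorem locates the transition.

**Theorem 3.3.** *Let Assumption 2 hold, and put $j_0=2\mathbb EH(\epsilon)/V-1$.*

*(i) If $(\rho^{1/2}+\rho^{-1/2})j_0>2$, then $\rho>\rho^*$. In particular, $\rho^*=0$ if $\mathbb EH(\epsilon)>V$.*

*(ii) If $\epsilon\sim\mathcal N(0,1)$ and $V\ge1/2$, then $\rho^*\ge V^2/(1-V)^2$.*

*(iii) For any fixed error law, $\rho^*\to\infty$ as $\tau\to\infty$.*

## 4. Numerical Examples

The table evaluates Theorem 3.3 at the conventional value $\tau=1.345$. Its entries come from closed-form one-dimensional integrals.

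| Error law | $\kappa$ | $\sigma^2$ | $V$ | $\mathbb EH(\epsilon)$ | Critical ratio |
|---|---|---|---|---|---|
| $\mathcal N(0,1)$ | 0.821 | 0.710 | 0.865 | 0.466 | $40<\rho^*<650$ |
| $t_3$ | 0.729 | 0.827 | 1.134 | 0.848 | $\rho^*<15$ |
| $0.9\,\mathcal N(0,1)+0.1\,\mathcal N(0,100)$ | 0.750 | 0.807 | 1.076 | 1.406 | $\rho^*=0$ |

The first row shows that localization does not require heavy tails. In the last row it occurs at every aspect ratio, and for $N=T$ the gain exceeds the Bai–Yin value by at least 30%.

## 5. Conclusions and Discussions

We have determined the gain of one superfluous Huber factor. Away from the critical ratio, the quadratic approximation predicts this gain exactly when the over-specified fit stays uniformly consistent.

Several questions remain. We characterize $\rho^*$ through $J$, but for Gaussian and $t_3$ errors we have only bounds on its value. The shape of the minimizer at $\rho=\rho^*$ is open, as is the order of $\widehat d_{r+1}$ in the localized phase. Our comparison argument covers one extra factor, and two or more would need a further idea.

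# APPENDIX

Constants $c,C$ depend only on the model, and subscripts indicate further dependence. Inequalities between random quantities hold with probability tending to one. We use freely that an $N\times T$ matrix with i.i.d. centered bounded or Gaussian entries has norm at most $C\sqrt n$, both in this sense and in expectation. The letter $G$ denotes an independent matrix of i.i.d. $\mathcal N(0,1)$ entries.

Put $z(e,x)=H(e)-H(e-x)$, $w(e)=(1-|e|/\tau)_+$ and $\bar w=\mathbb Ew(\epsilon)>0$. Define
$$\Psi=(\psi(\epsilon_{it})),\qquad Z(\Delta)=\sum_{i,t}z(\epsilon_{it},\Delta_{it}),\qquad\Phi(\Delta)=\sum_{i,t}H(\Delta_{it}).$$
Since $|\psi(e)-\psi(e-x)|\ge w(e)|\psi(x)|$ and $H$ is $\tau$-Lipschitz,
$$z(e,x)\le\psi(e)x-w(e)H(x),\qquad z(e,x)\le2\tau\min(|e|,|x|)-H(x).\tag{A.1}$$
Also, $H(\lambda x)\le\lambda^2H(x)$ for $\lambda\ge1$, and $\tau|x|\le2H(x)$ for $|x|\ge\tau$. In particular $\Phi(\Delta+E)\le2\Phi(\Delta)+2\Phi(E)$, and a bound on $\sum_iH(x_i)$ implies a bound on $\|x\|$.

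## Appendix A. Proof of Theorem 3.1

Let $Z_k=\sum H(\epsilon_{it})-Q_k$, the maximum of $Z(\Theta-\Theta_0)$ over matrices of rank at most $k$. For $s\ge0$, $a,b\in\mathbb R^k$ and $X_1,X_2\in\mathcal X_k$, write $m_i=\mathbb E[gX_i]$ and
$$\Gamma=\sigma s(\sqrt N\,m_1+\sqrt T\,m_2)-\frac\kappa2s^2+N\,\mathbb Eh_b(X_1)+T\,\mathbb Eh_a(X_2).\tag{A.2}$$
Replacing $g$ by $-g$ inside $X_i$ changes only the sign of $m_i$, so we may take $m_i\ge0$. The supremum of $\Gamma$ over all its arguments is $\Lambda$. Steps 1–4 prove the upper bounds and Step 5 proves the lower bounds.

**Step 1: separating the extra factor.** Let $\widehat\Theta$ be a minimizer for rank $r$ or $r+1$, and put $\Delta=\widehat\Theta-\Theta_0$. Since $Z(\Delta)\ge0$, Lemma A.1(i) with $\delta=1$ gives $\Phi(\Delta)\le Cn$.

The pseudo-inverses $L_0^+$ and $F_0^+$ have entries $O(1/n)$. Put $A=(L_0^+\Delta)^\top$ and $\widetilde R=\Delta F_0^{+\top}$. Then $\|A_t\|\le CN^{-1}\sum_i|\Delta_{it}|$, so Jensen's inequality gives $\sum_tH(\|A_t\|)\le C$. Hence $\|A\|_F\le C$, and likewise $\|\widetilde R\|_F\le C$. It follows that
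$$M=L_0^+\widehat\Theta F_0^{+\top}=I+L_0^+\widetilde R=I+O(n^{-1/2}).$$
By Wedderburn's rank reduction formula, $W=\widehat\Theta-\widehat\Theta F_0^{+\top}M^{-1}L_0^+\widehat\Theta$ has rank $\operatorname{rank}\widehat\Theta-r\le1$. It also satisfies $L_0^\top W=0$ and $WF_0=0$. Write $W=uv^\top$, with $u=v=0$ if $W=0$, and put $R=(L_0+\widetilde R)M^{-1}-L_0$. Then
$$\widehat\Theta=(L_0+R)(F_0+A)^\top+uv^\top,\qquad\|A\|_F+\|R\|_F\le C.\tag{A.3}$$
Thus $\Delta=W+D+RA^\top$ with $D=L_0A^\top+RF_0^\top$, and $\Phi(W)\le Cn$.

**Step 2: separating scales.** Fix a small $\zeta>0$. Take $\zeta^2=\delta_0>\delta_1>\cdots$, with each $\delta_{j+1}$ sufficiently small in terms of $\delta_j$ and $\zeta$. Order the rows by decreasing $|u_i|$ and the columns by decreasing $|v_t|$.

For some $j\le\zeta^{-2}$, the rows and columns with positions in $(\delta_{j+1}n,\delta_jn]$ contribute at most $C\zeta^2n$ to $\Phi(W)$. Call them the *band*, and write $\delta=\delta_j$, $\delta'=\delta_{j+1}$. There are finitely many possible $j$, so we may treat it as fixed.

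Let $\mathcal I$ be a set of $2\lceil\delta'n\rceil$ rows that contains the first $\lceil\delta'n\rceil$ rows and the $\lceil\delta'n\rceil$ rows with largest $\|R_i\|$. Obtain $u^\circ$ from $u$ by setting to zero the coordinates in $\mathcal I$ and those with position at most $\delta n$. Define $\mathcal T$ and $v^\circ$ in the same way from $v$ and $A$. Put
$$\Delta^*_{it}=\begin{cases}u_iv_t,&i\in\mathcal I,\ t\in\mathcal T,\\ u_i^\circ v_t+l_{0i}^\top A_t,&i\notin\mathcal I,\ t\in\mathcal T,\\ u_iv_t^\circ+R_i^\top f_{0t},&i\in\mathcal I,\ t\notin\mathcal T,\\ u_i^\circ v_t^\circ+D_{it},&i\notin\mathcal I,\ t\notin\mathcal T.\end{cases}$$
We call these blocks the corner, the two strips and the bulk.

The difference $\Delta-\Delta^*$ consists of band entries of $W$, the rows $\mathcal I$ of $L_0A^\top$, the columns $\mathcal T$ of $RF_0^\top$, and $RA^\top$. It has bounded rank and $\Phi(\Delta-\Delta^*)\le C\zeta^2n$. Lemma A.1(ii) gives $Z(\Delta)\le Z(\Delta^*)+C\zeta n$. By Lemma A.1(i), the corner contributes at most $\zeta n$ to $Z(\Delta^*)$.

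Let $u_*=\|u^\circ\|_\infty$ and $v_*=\|v^\circ\|_\infty$. At least $\delta n$ rows have $|u_i|\ge u_*$, so $\delta n\sum_tH(u_*v_t)\le Cn$. Consequently,
$$u_*\|v\|+v_*\|u\|\le C_\delta,\qquad u_*\le\frac{\|u\|}{\sqrt{\delta n}},\qquad v_*\le\frac{\|v\|}{\sqrt{\delta n}}.\tag{A.4}$$
By (A.4) and the choice of $\mathcal I,\mathcal T$, all bulk entries are $O(n^{-1/2})$. So Lemma A.2(i) applies to the bulk.

The bulk part of $D$ is within Frobenius distance $C\sqrt{\delta'n}$ of the space $\mathcal D$ in Lemma A.2(ii). It therefore contributes at most $Vrn/2+C\zeta n$ to the quadratic expansion.

To bound the cross term $u^{\circ\top}Dv^\circ$, let $S$ be the set of coordinates set to zero in $u^\circ$, so that $|S|\asymp\delta n$. Let $\bar u$ be the mean of $|u_i|$ on $S$. By (A.4), $\bar uv_*\to0$, so Jensen's inequality gives $|S|\bar u^2\|v^\circ\|^2\le2\Phi(W)$. Since $L_0^\top u=0$,
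$$\|L_0^\top u^\circ\|\,\|v^\circ\|\le C|S|\,\bar u\,\|v^\circ\|\le C\sqrt\delta\,n.$$
With the symmetric bound, this gives $|u^{\circ\top}Dv^\circ|\le C\zeta n$. Therefore
$$Z(\Delta)\le\frac V2rn+u^{\circ\top}\Psi v^\circ-\frac\kappa2\|u^\circ\|^2\|v^\circ\|^2+\sum_{\text{strips}}z(\epsilon_{it},\Delta^*_{it})+C\zeta n.\tag{A.5}$$

**Step 3: fixing the strip parameters.** Put $x=u^\circ/u_*$ and $y=v^\circ/v_*$, with $0/0=0$. Put $\lambda=\sqrt n\,u_*v_*$, $\tilde b=u_*v_{\mathcal T}$ and $\tilde a=v_*u_{\mathcal I}$. By (A.4), the vector $(\lambda,\tilde a,\tilde b,A_{\mathcal T},R_{\mathcal I})$ has norm at most $C_\delta$. Its dimension is $d\le C\delta'n$.

Round its coordinates toward zero to multiples of $\eta/\sqrt d$, keeping the same names. By a volume bound there are at most $(C_\delta/\eta)^d$ outcomes. Round $\|x\|/\sqrt N$ and $\|y\|/\sqrt T$ up to positive multiples $p$ and $q$ of $\eta$. Define
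$$s=\lambda pq\sqrt{NT/n},\qquad b=p\tilde b,\qquad a=q\tilde a.$$
If $\eta$ is small in terms of $\delta$ and $\zeta$, then
$$\big|s-\|u^\circ\|\|v^\circ\|\big|\le\zeta\sqrt n,\qquad\Big\|b-\frac{\|u^\circ\|}{\sqrt N}v_{\mathcal T}\Big\|\le\zeta,\qquad\|b\|_\infty\le2u_*\|v\|_\infty,\tag{A.6}$$
and similarly for $a$. Moreover, (A.5) and Lemma A.1(ii) give
$$Z(\Delta)\le\frac V2rn-\frac\kappa2s^2+U+C\zeta n,\qquad U=\max_{x,y}\Big\{\frac\lambda{\sqrt n}x^\top\Psi y+\phi_1(x)+\phi_2(y)\Big\}.$$
The maximum is over $x\in[-1,1]^{\mathcal I^c}$ and $y\in[-1,1]^{\mathcal T^c}$ with $\|x\|\le p\sqrt N$ and $\|y\|\le q\sqrt T$. Here
$$\phi_1(x)=\sum_{i\notin\mathcal I,\ t\in\mathcal T}z(\epsilon_{it},x_i\tilde b_t+l_{0i}^\top A_t),$$
and $\phi_2$ is its analogue for the other strip.

Fix $\mathcal I,\mathcal T$ and the rounded parameters. Changing one bulk error changes $U$ by at most $2\tau\lambda/\sqrt n$. Changing one error in the first strip changes it by at most $2\tau(|\tilde b_t|+C\|A_t\|)$, and similarly in the second. McDiarmid's inequality gives
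$$\mathbb P(U>\mathbb EU+\zeta n)\le\exp(-\zeta^2n/C_\delta).$$
The number of choices is at most $\exp\{C_{\delta,\zeta}\,\delta'\log(1/\delta')\,n\}$. For $\delta'$ small, $U\le\mathbb EU+\zeta n$ therefore holds for all choices simultaneously.

**Step 4: Gaussian comparison.** Condition on the strips. By Lemma A.3, replacing $\Psi$ by $\sigma G$ changes $\mathbb EU$ by $o(n)$. Append one coordinate to $x$ and one to $y$ so that their norms equal $p\sqrt N$ and $q\sqrt T$, and enlarge $G$ accordingly. By Jensen's inequality, this cannot decrease the expected maximum. On these spheres,
$$\|xy^\top-x'y'^\top\|_F^2\le q^2T\|x-x'\|^2+p^2N\|y-y'\|^2.$$
The Sudakov–Fernique inequality states that, of two Gaussian processes with the same mean function, the one with larger increments has the larger expected supremum (see Chatterjee, 2005b). The appended coordinates contribute $O(\sqrt n)$. Hence, up to $o(n)$, $\mathbb EU$ is at most
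$$\mathbb E\max_x\Big\{\frac{\sigma s}{p\sqrt N}\sum_ig_ix_i+\phi_1(x)\Big\}\tag{A.7}$$
plus the analogous term in $y$. The $g_i$ are independent standard normal variables.

Let $x^*$ attain the maximum in (A.7), and let $\iota$ be an independent uniform row index. Put $\widetilde X=x^*_\iota/p$ and $c_t=l_{0\iota}^\top A_t$, both taken to be zero if $\iota\in\mathcal I$. The vector $(g,(\epsilon_t))=(g_\iota,(\epsilon_{\iota t})_{t\in\mathcal T})$ has the law in Section 2.2 and is independent of $\iota$.

Let $\bar X(g,\epsilon)$ be the conditional expectation of $\widetilde X$ given this vector. Then $\|\bar X\|\le1$, and by concavity (A.7) is at most
$$\sigma s\sqrt N\,\mathbb E[g\bar X]+N\,\mathbb E\sum_tz(\epsilon_t,b_t\bar X+\mathbb Ec_t).$$
By symmetry of the errors, this value is unchanged when $\bar X(g,\epsilon)$ is replaced by $-\bar X(-g,-\epsilon)$ and $\mathbb Ec_t$ by $-\mathbb Ec_t$. Averaging the two versions removes the shifts and, by concavity, does not decrease the value.

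Treating $y$ in the same way, we obtain $X_1,X_2$ such that, with the $s,a,b$ of Step 3,
$$Z(\Delta)\le\frac V2rn+\Gamma+C\zeta n.\tag{A.8}$$
Thus $Z_{r+1}\le Vrn/2+\Lambda+C\zeta n$. For rank $r$ we have $W=0$. Then (A.6) and the bound $\mathbb Eh_b(X)\le\sigma\|b\|$ give $Z_r\le Vrn/2+C\zeta n$.

**Step 5: the lower bound.** Fix $s_0>0$, $a,b\in\mathbb R^k$ and $X_1,X_2\in\mathcal X_k$, and put $s=s_0\sqrt n$. We show that $Z_{r+1}\ge Vrn/2+\Gamma-o_p(n)$. By Lemma A.4, with $\mu=\lim\sigma s/\sqrt N$ and $\mu=\lim\sigma s/\sqrt T$, it suffices to treat stable $X_1,X_2$.

Take $\mathcal I=\mathcal T=\{1,\dots,k\}$ and $\lambda=s/\sqrt{NT}$. For $\eta>0$, let $\mathcal S$ be the set in Lemma A.5, and put
$$U=\max_{(x,y)\in\mathcal S}\Big\{\lambda x^\top\Psi y+\sum_{i>k\ge t}z(\epsilon_{it},x_ib_t)+\sum_{t>k\ge i}z(\epsilon_{it},a_iy_t)\Big\}.$$
With $\sigma G$ in place of $\Psi$, this maximum is nonnegative, and by Lemma A.5 it is at least $\Gamma+\kappa s^2/2-C_{s_0}\eta n$ with probability tending to one. The same lower bound therefore holds in expectation, up to $o(n)$. Lemma A.3 and McDiarmid's inequality transfer it to $U$.

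Let $(x,y)$ attain $U$, and put $u=(a/\lambda,x)$ and $v=(b,\lambda y)$. Write the matrix $D_*$ of Lemma A.2(ii) as $L_0A^\top+RF_0^\top$, with $A=\kappa^{-1}(L_0^+\Psi)^\top$ and $R=\kappa^{-1}\Psi F_0^{+\top}$. These matrices have bounded Frobenius norms, and their entries are $O_p(\sqrt{\log n/n})$ by Hoeffding's inequality. Consider
$$\Theta=(L_0+R)(F_0+A)^\top+uv^\top,$$
which has rank at most $r+1$.

By Lemma A.1(ii), deleting $RA^\top$ and the first $k$ rows and columns of $D_*$ changes $Z(\Theta-\Theta_0)$ by $o_p(n)$. The corner costs $O(\sqrt n)$. On the bulk we apply Lemma A.2, using $\lambda\|x\|\|y\|\le s$ and $|\lambda x^\top D_*y|\le C_{s_0}\eta n$. This gives
$$Z_{r+1}\ge\frac V2rn+U-\frac\kappa2s^2-C_{s_0}\eta n\ge\frac V2rn+\Gamma-C_{s_0}\eta n.$$
Taking $u=0$ instead gives $Z_r\ge Vrn/2-o_p(n)$.

Lemma A.1(i) gives $Z_{r+1}\le Cn$, so the lower bound forces $J(0)<\infty$. Hence $\Lambda/n$ is continuous in $N/T$, and optimizing $\Gamma$ completes the proof. ∎

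### A.1 Complementary Lemmas for Theorem 3.1

**Lemma A.1.** *Fix $K$, $M$ and $\delta\in(0,1]$. With probability tending to one, the following hold uniformly.*

*(i) If $\operatorname{rank}\Delta\le K$ and $\Delta$ has at most $\delta n$ nonzero rows and at most $\delta n$ nonzero columns, then*
$$Z(\Delta)\le C_K\delta^{1/3}n-c\,\Phi(\Delta).$$

*(ii) If $\operatorname{rank}E\le K$ and $\Phi(\Delta),\Phi(E)\le Mn$, then*
$$|Z(\Delta+E)-Z(\Delta)|\le C_{K,M}\sqrt{n\Phi(E)}.$$

**Proof.** *Blocks.* The columns of a matrix of rank at most $K$ can be arranged in consecutive groups of $K$ so that each column is a combination, with coefficients in $[-1,1]$, of the columns of any earlier group. To do this, repeatedly choose a basis of maximal volume among the remaining columns and pad it to size $K$. The claim follows from Cramer's rule (cf. Goreinov and Tyrtyshnikov, 2001).

Discard the zero rows and columns of $\Delta$, and order the remaining rows and columns in this way. Let $\ell_0=2K\lceil n^{0.01}\rceil$, and let $\ell$ range over the numbers $2^j\ell_0<\delta n$. The matrix splits into the square $\{i,t\le\ell_0\}$, the blocks $\{i\le2\ell,\ \ell<t\le2\ell\}$, and the blocks $\{t\le\ell,\ \ell<i\le2\ell\}$. The second kind of block is treated like the first, after transposition.

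In a block of the first kind, let $\alpha_i$ be the largest absolute entry of row $i$. By the ordering, $\alpha_i$ is at most $K$ times the mean of $|\Delta_{it}|$ over $\ell/2<t\le\ell$. Put $\Sigma_\ell=\ell\sum_{i\le2\ell}H(\alpha_i)$. Jensen's inequality gives
$$\sum_\ell\Sigma_\ell\le2K^2\Phi(\Delta).\tag{A.9}$$

*Four events.* Put $\lambda_\ell=\log(en/\ell)$ and fix $\eta>0$. The following hold for all $\ell$ with probability tending to one.

(a) Every submatrix of $\Psi$ with at most $2\ell$ rows and columns has norm at most $C\sqrt{\ell\lambda_\ell}$. This follows from Hoeffding's inequality, nets of the spheres and a union bound.

(b) Over any $\ell$ entries of one row or column, the sum of $|\epsilon_{it}|1\{|\epsilon_{it}|\le n^{0.9}\}$ is at most $C\sqrt{n\ell}+Cn^{0.9}\log n$. Terms below $\sqrt{n/\ell}$ contribute at most $\sqrt{n\ell}$. The sum of the other terms over the whole row has mean at most $C\sqrt{n\ell}$, and Bernstein's inequality applies to it.

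(c) The errors exceeding $n^{0.9}$ in absolute value number at most $n^{0.3}$ and lie in distinct rows and columns. Also, $\max|\epsilon_{it}|=o_p(n)$. These facts follow from $\mathbb E\epsilon^2<\infty$ by Markov's inequality and union bounds.

(d) For a nonzero row of a block, put $x_{it}=\Delta_{it}/\alpha_i$ and $y_{it}=H(\Delta_{it})/H(\alpha_i)$. Call the row *bad* if
$$\Big|\sum_t\Psi_{it}x_{it}\Big|+\Big|\sum_t(w(\epsilon_{it})-\bar w)y_{it}\Big|>\eta\ell .$$
Then, for every $\Delta$, each block has at most $C_\eta\lambda_\ell$ bad rows.

To prove (d), consider $\nu$ bad rows. The array $(x_{it})$ is a product of two matrices with inner dimension $K$ and entries in $[-1,1]$. In each row, $y_{it}$ is a $2$-Lipschitz function of $x_{it}$ with values in $[0,1]$. The possible arrays $(x_{it},y_{it})$ therefore have a uniform $\eta/(2\tau+2)$-net of size $e^{C_\eta(\nu+\ell)}$. Apply Hoeffding's inequality in each row, and take a union over rows, columns and the net. The probability of $\nu$ bad rows is at most
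$$n^\nu\,e^{\ell\lambda_\ell}\,e^{C_\eta(\nu+\ell)}\,(4e^{-c_\eta\ell})^\nu.$$
Since $\ell\gg\log n$, this is below $e^{-\ell}$ when $\nu$ is a large multiple of $\lambda_\ell$.

*Proof of (i).* Call an entry exceptional if it lies in the initial square or in a bad row. Use the second bound in (A.1) on exceptional entries and the first bound elsewhere.

In a good row with $\alpha_i>\tau$, the linear term is at most $\eta\ell\alpha_i\le(2\eta/\tau)\ell H(\alpha_i)$. Over any set of rows with $\alpha_i\le\tau$, event (a) bounds the linear term by
$$C_K\sqrt{\ell\lambda_\ell\Sigma_\ell}\le\eta\Sigma_\ell+C_{K,\eta}\,\ell\lambda_\ell.$$
Choosing $\eta$ small and using (A.9), we get
$$Z(\Delta)\le-\frac{\bar w}2\Phi(\Delta)+C_K\sum_\ell\ell\lambda_\ell+2\tau\sum_{\text{exceptional}}\min(|\epsilon_{it}|,|\Delta_{it}|).$$
The middle term is at most $C_K\delta^{1/3}n$. By (b) and (d), entries with $|\epsilon_{it}|\le n^{0.9}$ contribute to the last sum at most
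$$\ell_0^2n^{0.9}+C_K\sum_\ell\lambda_\ell\big(\sqrt{n\ell}+n^{0.9}\log n\big)\le C_K\delta^{1/3}n.$$

By (c), the larger errors form the diagonal of a submatrix with at most $n^{0.6}$ entries. Order the columns of the corresponding submatrix of $\Delta$ as above. Outside the first $q$ groups, each entry is at most $1/q$ times the $\ell_1$ norm of its row. The large errors thus contribute at most
$$qK\max|\epsilon_{it}|+q^{-1}\big(\Phi(\Delta)/\tau+\tau n^{0.6}\big).$$
A large fixed $q$ gives (i).

*Proof of (ii).* For any matrix $B$ with $\|B\|_\infty\le2\tau$, splitting the entries of $E$ at $\tau$ gives
$$|\langle B,E\rangle|\le\|B\|_F\sqrt{2\Phi(E)}+4\Phi(E).\tag{A.10}$$
Apply the block decomposition to $E$. By (a), each block contributes at most $2\Sigma_\ell+C_K\sqrt{\ell\lambda_\ell\Sigma_\ell}$ to $|\langle\Psi,E\rangle|$. The initial square is covered by (A.10). Hence $|\langle\Psi,E\rangle|\le C_{K,M}\sqrt{n\Phi(E)}$.

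Finally, $Z(\Delta+E)-Z(\Delta)=\langle\Psi+B,E\rangle$ with $|B_{it}|\le\min(|\Delta_{it}|+|E_{it}|,2\tau)$. Then $\|B\|_F^2\le C_Mn$, and (A.10) completes the proof. ∎

**Lemma A.2.** *(i) For fixed $K,M$, uniformly over $B$ with rank at most $K$, $\|B\|_F\le M\sqrt n$ and $\|B\|_\infty\le n^{-1/4}$,*
$$Z(B)=\langle\Psi,B\rangle-\frac\kappa2\|B\|_F^2+o_p(n).$$

*(ii) Let $\mathcal D$ be the space of all matrices $L_0A^\top+RF_0^\top$. Let $\Pi_L,\Pi_F$ be the projections on the column spaces of $L_0,F_0$. The maximum of $\langle\Psi,D\rangle-\frac\kappa2\|D\|_F^2$ over $\mathcal D$ is $Vrn/2+o_p(n)$, and so is its value at $D_*=\kappa^{-1}(\Pi_L\Psi+\Psi\Pi_F)$.*

**Proof.** (i) For $|x|\le\eta$,
$$\tfrac12x^2\,1\{|e|\le\tau-\eta\}\le\psi(e)x-z(e,x)\le\tfrac12x^2\,1\{|e|\le\tau+\eta\}.\tag{A.11}$$
The two centered matrices of indicators have norm $O_p(\sqrt n)$. The matrix $(B_{it}^2)$ has rank at most $K^2$ and Frobenius norm at most $Mn^{1/4}$. So the indicators may be replaced by their means at a cost $O_p(n^{3/4})$. Now let $\eta\to0$.

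(ii) By Chebyshev's inequality, $\|\Pi_L\Psi\|_F^2=\sigma^2rT+o_p(n)$ and $\|\Psi\Pi_F\|_F^2=\sigma^2rN+o_p(n)$. Also, $\mathbb E\|\Pi_L\Psi\Pi_F\|_F^2=\sigma^2r^2$. The projection of $\Psi$ on $\mathcal D$ is $\kappa D_*-\Pi_L\Psi\Pi_F$, and both claims follow. ∎

**Lemma A.3.** *Fix $M$. Uniformly over sets $\mathcal S\subset[-M,M]^{N+T}$ and bounded deterministic functions $\phi$,*
$$\mathbb E\sup_{\mathcal S}\{n^{-1/2}x^\top\Psi y+\phi(x,y)\}=\mathbb E\sup_{\mathcal S}\{\sigma n^{-1/2}x^\top Gy+\phi(x,y)\}+o(n).$$

**Proof.** We use Lindeberg's method as in Chatterjee (2005a). In the bilinear term, round $x,y$ to the grid $n^{-1}\mathbb Z$, at expected cost $O(1)$. Replace $\phi$ by its supremum on each cell. There are $e^{O(n\log n)}$ cells, so replacing the maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$ costs $O(n\log n/\beta)$.

The smoothed maximum has third derivative $O(\beta^2n^{-3/2})$ in each matrix entry. The first two moments of the entries agree, so replacing them one at a time costs $O(\beta^2n^{1/2})$ in total. Take $\beta=n^{1/6}$. ∎

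Call $X=\xi(g,\epsilon_1,\dots,\epsilon_k)$ *stable* if $\xi$ is Lipschitz and odd, $\mathbb E\xi^2=1$ and $\mathbb E(\partial_g\xi)^2<1$.

**Lemma A.4.** *Let $\mu,\eta>0$, $b\in\mathbb R^k$ and $X_0\in\mathcal X_k$. There are $b'\in\mathbb R^k$ and a stable $X$ such that*
$$\mu\,\mathbb E[gX]+\mathbb Eh_{b'}(X)\ge\mu\,\mathbb E[gX_0]+\mathbb Eh_b(X_0)-\eta.$$

**Proof.** We may assume $\mathbb E[gX_0]\ge0$. If $\mu\,\mathbb E[gX_0]+\mathbb Eh_b(X_0)\le\mu$, take $b'=0$ and $X=\sqrt{1-\theta^2}\,g+\theta\psi(\epsilon_1)/\sigma$ with $\theta>0$ small. Otherwise $b\ne0$, and the functional
$$\mathcal F(X)=\mu\frac{\mathbb E[gX]}{\|X\|}+\mathbb Eh_b(X),\qquad X\in L^2\setminus\{0\},$$
has supremum $\mathcal F^*>\mu$.

*The supremum is attained.* Let $h^*=\mathbb E\max_xh_b(x)$. There is a maximizer $X^\dagger$ of $h_b$ that does not depend on $g$ and satisfies $|X^\dagger|\le\max_{b_j\ne0}|\epsilon_j/b_j|$. Hence $X^\dagger\in L^2$. Since $h_b'(X^\dagger)=0$, for small $\theta>0$,
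$$\mathcal F^*\ge\mathcal F(X^\dagger+\theta g)\ge h^*-\frac{\|b\|^2\theta^2}2+\frac{\mu\theta}{(\|X^\dagger\|^2+\theta^2)^{1/2}}>h^*.$$

By (A.1), a maximizing sequence $X^{(l)}$ is bounded in $L^1$. If $\|X^{(l)}\|\to\infty$, then $X^{(l)}/\|X^{(l)}\|\to0$ weakly, which gives $\mathcal F^*\le h^*$. If $\|X^{(l)}\|\to0$, then $\mathcal F^*\le\mu$. Both are impossible.

Along a subsequence, therefore, $\|X^{(l)}\|\to p\in(0,\infty)$ and $X^{(l)}\to X$ weakly. The map $X\mapsto\mathbb Eh_b(X)$ is concave and continuous, hence weakly upper semicontinuous. Thus
$$\mathcal F^*\le\mu\,\mathbb E[gX]/p+\mathbb Eh_b(X).$$
Since $\mathcal F^*>h^*$, we have $\mathbb E[gX]>0$. Since $\|X\|\le p$, the limit $X$ is a maximizer.

*The maximizer is stable.* Rescale $X$ and $b$ inversely, so that $\|X\|=1$, and put $m=\mathbb E[gX]>0$. The first-order condition is
$$g=mX-\mu^{-1}\sum_jb_j\psi(\epsilon_j-b_jX)\quad\text{almost surely}.$$
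As a function of $X$, the right side has slope between $m$ and $m+\|b\|^2/\mu$. Hence $X=\xi(g,\epsilon)$ with $\xi$ Lipschitz and odd, and $0<\partial_g\xi\le1/m$ almost everywhere. Gaussian integration by parts gives $\mathbb E\partial_g\xi=m$. Therefore
$$\mathbb E(\partial_g\xi)^2\le m^{-1}\,\mathbb E\partial_g\xi=1.$$
Equality would force $\partial_g\xi=1/m$, hence $m=1$ and $X=g$. But $\mathbb Eh_b(g)\le0$, which contradicts $\mathcal F^*>\mu$. ∎

**Lemma A.5.** *Let $X_1,X_2\in\mathcal X_k$ be stable, $m_i=\mathbb E[gX_i]$, $a,b\in\mathbb R^k$ and $\eta>0$. Let $\mathcal S$ be the set of pairs $x=(x_i)_{k<i\le N}$, $y=(y_t)_{k<t\le T}$ with*
$$\|x\|_\infty,\|y\|_\infty\le M,\quad\|x\|^2\le N,\quad\|y\|^2\le T,\quad\Big\|\sum_ix_il_{0i}\Big\|+\Big\|\sum_ty_tf_{0t}\Big\|\le\eta n.$$
*If $M$ is a large enough constant, then with probability tending to one some $(x,y)\in\mathcal S$ satisfies*
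$$\frac{x^\top Gy}{\sqrt{NT}}\ge\sqrt N\,m_1+\sqrt T\,m_2-\eta\sqrt n,\qquad\sum_{i>k\ge t}z(\epsilon_{it},x_ib_t)\ge N\,\mathbb Eh_b(X_1)-\eta n,$$
*together with the analogue of the second inequality for $y$, $a$ and $X_2$.*

**Proof.** We write $N,T$ for $N-k,T-k$, which changes no limit. Let $\xi_1,\xi_2$ be the functions defining $X_1,X_2$. Apply them coordinatewise, with error arguments $(\epsilon_{i1},\dots,\epsilon_{ik})$ and $(\epsilon_{1t},\dots,\epsilon_{kt})$, respectively. Starting from $y^0=\mathbf 1$ and $x^{-1}=0$, iterate
$$g^l=\frac{Gy^l}{\sqrt T}-\sqrt{\frac TN}\,m_2x^{l-1},\qquad x^l=\xi_1(g^l),$$
$$\tilde g^l=\frac{G^\top x^l}{\sqrt N}-\sqrt{\frac NT}\,m_1y^l,\qquad y^{l+1}=\xi_2(\tilde g^l).$$
Since $m_i=\mathbb E\partial_g\xi_i$, this is an AMP iteration.

We apply Theorem 1 and Corollary 2 of Berthier et al. (2017) conditionally on the errors. They require uniformly Lipschitz maps whose limiting Gaussian inner products exist, with positive variances. These conditions hold by the strong law of large numbers. The conclusion is that any uniformly pseudo-Lipschitz function of finitely many $g^l$ differs by $o_p(1)$ from its expectation under a centered Gaussian law. Under that law the coordinates are i.i.d., with covariances $\lim\langle y^l,y^{l'}\rangle/T$. The same holds for the $\tilde g^l$, with covariances $\lim\langle x^l,x^{l'}\rangle/N$. Here all variances equal one.

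If $g,g'$ are standard normal with correlation $\theta$, the Hermite expansion in $g$ and the bound $1-\theta^j\le j(1-\theta)$ give
$$1-\mathbb E[\xi_i(g,\epsilon)\xi_i(g',\epsilon)]\le(1-\theta)\,\mathbb E(\partial_g\xi_i)^2.$$
By stability, $\theta_l=\lim\langle x^{l-1},x^l\rangle/N$ therefore tends to one as $l\to\infty$. Taking the inner product of the first recursion with $x^l$ gives
$$\frac{x^{l\top}Gy^l}{\sqrt{NT}}=\sqrt N\,m_1+\sqrt T\,m_2\theta_l+o_p(\sqrt n).$$

State evolution also gives $\|x^l\|^2/N\to1$ and $N^{-1}\sum z(\epsilon_{it},x_i^lb_t)\to\mathbb Eh_b(X_1)$. Because $\xi_1$ is odd, $\mathbb EX_1=0$, and so $N^{-1}\sum_ix_i^ll_{0i}\to0$. The same statements hold for $y^l$.

Take $l$ large, clip both vectors at a large level $M$, and shrink them slightly. By state evolution, they move by an arbitrarily small multiple of $\sqrt n$. This gives the required pair. ∎

## Appendix B. Proof of Theorem 3.2

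**(i)** Choose $\varrho>\rho$ satisfying (3.2). Interchanging $m_1$ and $m_2$ gives (3.2) for $1/\varrho$ as well. The vector $(\gamma^{1/2},\gamma^{-1/2})$ is a nonnegative combination of $(\varrho^{1/2},\varrho^{-1/2})$ and $(\varrho^{-1/2},\varrho^{1/2})$, with total weight
$$\frac{\rho^{1/2}+\rho^{-1/2}}{\varrho^{1/2}+\varrho^{-1/2}}<1.$$
So (3.1) is at most $\Lambda_{BY}-cn(1-m_1m_2)+o(n)$, uniformly in $m_1,m_2$. Theorem 3.1 now gives the first claim.

The quantity $\Gamma$ in (A.8) equals (3.1) minus three nonnegative terms:
$$\frac\kappa2\Big(s-\frac\sigma\kappa(\sqrt N\,m_1+\sqrt T\,m_2)\Big)^2,\qquad N\{J(m_1)-\mathbb Eh_b(X_1)\},\qquad T\{J(m_2)-\mathbb Eh_a(X_2)\}.$$
By (A.8) and Theorem 3.1, $\Gamma\ge\Lambda_{BY}-C\zeta n$. With $s^*=(\sigma/\kappa)(\sqrt N+\sqrt T)$, it follows that
$$1-m_1m_2\le C\zeta,\qquad|s-s^*|\le C\sqrt{\zeta n},\qquad\mathbb Eh_b(X_1)\ge-C\zeta.$$
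By concavity, the last bound persists when $b$ is replaced by $b/\max(1,\|b\|)$. Lemma B.1(i) then gives $\|b\|\le C\zeta^{1/4}$. By (A.6),
$$\|u^\circ\|\|v_{\mathcal T}\|\le C\zeta^{1/4}\sqrt n.$$

On the band columns, the entries of $u^\circ v^\top$ are at most $u_*\|v\|/\sqrt{\delta'n}=o(1)$. Their sum of squares is therefore at most $C\zeta^2n$. Since $\|u^\circ\|\|v^\circ\|\asymp\sqrt n$, we get $\|v-v^\circ\|\le C\zeta^{1/4}\|v^\circ\|$, and likewise for $u$. As $\zeta$ is arbitrary, these bounds and (A.4) give
$$\|W\|=s^*(1+o_p(1)),\qquad\|u\|\|v\|_\infty+\|v\|\|u\|_\infty=o_p(\sqrt n).\tag{B.1}$$

By (A.3), the $(r+1)$th singular value of $\widehat\Theta$ is at most $\|W\|$. For the reverse bound, compress $\widehat\Theta$ to orthonormal bases of the spans of $(L_0,u)$ and $(F_0,v)$. The leading $r\times r$ block has singular values at least $cn$. The off-diagonal blocks are $O(\sqrt n)$, and the last entry is $\|W\|+O(1)$. Block elimination uses triangular factors $I+O(n^{-1/2})$ and leaves a Schur complement $\|W\|+O(1)$. So the singular value is $s^*(1+o_p(1))$. Its square is $NT\widehat d_{r+1}$, which proves the formula for $\widehat d_{r+1}$.

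By (B.1), column $t$ of $\Delta$ is within $o_p(\sqrt n)$ of $L_0A_t$, uniformly in $t$. Replacing column $t$ of $\widehat\Theta$ by $(L_0+R)f_{0t}$ keeps the rank at most $r+1$, so it cannot lower the loss. By (A.1) and Hoeffding's inequality, uniformly in $t$,
$$-o_p(n)\le\sum_iz(\epsilon_{it},l_{0i}^\top A_t)\le o_p(n)-cN\|A_t\|^2.$$
Hence $\max_t\|A_t\|=o_p(1)$. Rows are treated in the same way, and $\mathcal E=o_p(1)$ follows.

**(ii)** Condition (3.2) fails at $\rho$, so $\Lambda\ge\Lambda_{BY}+c_1n$ for some $c_1>0$ and all large $n$. Theorem 3.1 gives the first claim.

Fix $\zeta$ so that the error term in (A.8) is below $c_1n/3$. Then $\|a\|,\|b\|\le C_\zeta$. Suppose that $\mathcal E\le\theta^2$. The definitions in Step 1 give $\|A_t\|,\|R_i\|\le C\theta$ for large $n$. Hence every row and column of $W$ has norm at most $C\theta\sqrt n$. By (A.4) and (A.6), $\|a\|_\infty,\|b\|_\infty\le C_\zeta\theta$.

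For a small constant $\theta$, Lemma B.1(ii) yields
$$\Gamma\le\frac V2\Big\{(\sqrt N\,m_1+\sqrt T\,m_2)^2+N(1-m_1^2)+T(1-m_2^2)\Big\}+\frac{c_1n}3\le\Lambda_{BY}+\frac{c_1n}3.$$
Then (A.8) gives $Z_{r+1}\le Vrn/2+\Lambda-c_1n/3$. By Theorem 3.1, this event has probability tending to zero. ∎

### B.1 A Complementary Lemma

**Lemma B.1.** *Let $X\in\mathcal X_k$, $m=\mathbb E[gX]$ and $b\in\mathbb R^k$.*

*(i) If $\|b\|\le1$, then*
$$\mathbb Eh_b(X)\le\sigma\|b\|\sqrt{1-m^2}-\|b\|^2\big\{\bar w\,\mathbb EH(g)-\sqrt{2-2m}\big\}.$$

*(ii) Fix $M$. If $\|b\|\le M$ and $\|b\|_\infty\le\theta$, then $\mathbb Eh_b(X)\le\frac V2(1-m^2)+o(1)$ as $\theta\to0$, uniformly in $k$, $b$ and $X$.*

**Proof.** The variable $S=\sum_jb_j\psi(\epsilon_j)$ is orthogonal to $g$ and has norm $\sigma\|b\|$. Hence $\mathbb E[XS]\le\sigma\|b\|\|X\|\sqrt{1-m^2}$.

(i) Use (A.1), the bound $\|X-g\|^2\le2-2m$, and
$$H(b_jX)\ge b_j^2H(X)\ge b_j^2\{H(g)+\psi(g)(X-g)\}.$$

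(ii) Put $\bar X=X1\{|X|\le\theta^{-1/2}\}$. The fourth moments of $S$ and $g$ are bounded. So replacing $X$ by $\bar X$ changes $\mathbb E[XS]$ and $m$ by $o(1)$. By (A.11),
$$XS-h_b(X)\ge\tfrac12\bar X^2\sum_jb_j^2\,1\{|\epsilon_j|\le\tau-\theta^{1/2}\}.$$
The sum has mean $\kappa\|b\|^2+o(1)$ and standard deviation at most $M\theta$, while $\|\bar X^2\|\le\theta^{-1/2}$. Thus
$$\mathbb Eh_b(X)\le\sigma\|b\|\|\bar X\|\sqrt{1-m^2}-\frac\kappa2\|b\|^2\|\bar X\|^2+o(1).$$
Maximizing over $\|b\|\|\bar X\|$ gives the claim. ∎

## Appendix C. Proof of Theorem 3.3

**(i)** Taking $k=1$, $b=\|\epsilon\|$ and $X=\epsilon_1/b$ gives $J(0)\ge\mathbb EH(\epsilon)$, so $j(0)\ge j_0$. Condition (3.2) then fails at $m_1=m_2=0$ for every $\varrho\ge1$ that is close to $\rho$ or larger. This proves (i).

For the other parts, rescale $\epsilon$ and $\tau$ together so that $\mathbb E\epsilon^2=1$. This leaves $j$ unchanged. Since $2-m_1^2-m_2^2\le2(1-m_1m_2)$, for $V<V'\le2V$ we have
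$$J(m)\le\frac{V'}2(1-m^2)\ \text{ for all }m\quad\Longrightarrow\quad\rho^*\ge\frac{V^2}{(V'-V)^2}.\tag{C.1}$$
Define
$$\mathcal M=\sup_{k,b_0,b}\ \mathbb E\max_x\{b_0gx-b_0^2x^2/2+h_b(x)\}.$$
Choosing $b_0=m$ and $x=X$ shows that $J(m)\le\mathcal M-m^2/2$.

**(ii)** Integration by parts gives $\kappa=\mathbb E[\epsilon\psi(\epsilon)]>\sigma^2$, so $V<1$. By Lemma C.1, (C.1) applies with $V'=1$.

**(iii)** As $\tau\to\infty$, we have $V\to1$ and $\bar w\,\mathbb EH(g)\to1/2$, while $\sigma\le1$. Fix a small $\eta>0$, and let $\tau$ be large.

If $m\ge1-\eta^2/2$, the term in braces in Lemma B.1(i) is at least $1/2-2\eta$. That lemma then gives $\mathbb Eh_b(X)<0$ for $\|b\|=1$, and hence for $\|b\|>1$ by concavity. Maximizing its bound over $\|b\|\le1$ gives
$$J(m)\le\frac{1-m^2}{2(1-4\eta)}.$$
For $m<1-\eta^2/2$, the same inequality follows from Lemma C.2. Apply (C.1) with $V'=1/(1-4\eta)$, and let $\eta\to0$. ∎

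### C.1 Complementary Lemmas

**Lemma C.1.** *If $\epsilon\sim\mathcal N(0,1)$, then $\mathcal M\le1/2$.*

**Proof.** We may take $e=(b_0,b)$ to be a unit vector. Put $\mathbf z=(g,\epsilon_1,\dots,\epsilon_k)$. For $o\in\mathbb R^{k+1}$, let $p(o)=\tau\sum_{j\ge1}|o_j|$ if $o_0=0$, and $p(o)=\infty$ otherwise. Then
$$\frac{g^2}2+\sum_jH(\epsilon_j)=\min_o\Big\{\frac12\|\mathbf z-o\|^2+p(o)\Big\}.$$
For $\lambda\in[0,1]$, define
$$B_\lambda=I-(1-\lambda)ee^\top,\qquad\phi(\lambda)=\mathbb E\min_o\Big\{\frac12\|\mathbf z-B_\lambda o\|^2+p(o)\Big\}.$$
Minimizing along the line $\mathbf z-xe$ removes the component of $\mathbf z-o$ along $e$. The expected maximum in the definition of $\mathcal M$ therefore equals $\phi(1)-\phi(0)+1/2$. It suffices to show that $\phi$ is non-increasing.

Minimizers satisfy $\|o\|_1\le\|\mathbf z\|^2/(2\tau)$, so $\phi$ is Lipschitz. For $\lambda>0$ the minimizer $o^*$ is unique. The envelope theorem gives
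$$\phi'(\lambda)=-\lambda^{-1}\,\mathbb E[(e^\top\mathbf z)y-y^2],\qquad y=e^\top B_\lambda o^*.$$
The map $\mathbf z\mapsto B_\lambda o^*$ is the proximal map of an even convex function. It is therefore odd, and its Jacobian $P$ is almost everywhere symmetric with $0\preceq P\preceq I$. In particular, $\mathbb Ey=0$. Integration by parts and the Gaussian Poincaré inequality give
$$\mathbb E[(e^\top\mathbf z)y]=\mathbb E[e^\top Pe]\ge\mathbb E\|Pe\|^2=\mathbb E\|\nabla y\|^2\ge\mathbb Ey^2.$$
Hence $\phi'\le0$. ∎

**Lemma C.2.** *If $\mathbb E\epsilon^2=1$, then $\limsup_{\tau\to\infty}\mathcal M\le1/2$.*

**Proof.** Fix $\eta\in(0,1/4)$. Assume $|b_1|\ge|b_2|\ge\cdots$, and put $\theta_j=b_jx$ and $o_j=1\{|\epsilon_j|>\eta\tau\}$. Checking the four cases determined by $o_j$ and by whether $|\theta_j|\le\tau$, we obtain from (A.1) that
$$b_0gx-b_0^2x^2/2+h_b(x)\le\phi_1(x)+\phi_2(x),$$
where
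$$\phi_1(x)=b_0gx-\frac{b_0^2x^2}2+\sum_j\big[\psi(\epsilon_j)\theta_j1\{|\theta_j|\le\tau\}-(1-4\eta)H(\theta_j)\big],$$
$$\phi_2(x)=\sum_j\big[4o_jH(\min\{|\theta_j|,|\epsilon_j|+\tau\})-\eta H(\theta_j)\big].$$

The sets $\{j:|\theta_j|>y\}$ are initial segments. Writing $H(\theta)=\int_0^{|\theta|}\psi(y)\,dy$, we get
$$\sup_x\phi_2(x)\le\int_0^\infty\psi(y)\max_{l\ge0}\sum_{j\le l}\big[4o_j1\{|\epsilon_j|+\tau>y\}-\eta\big]\,dy.$$
A random walk whose i.i.d. steps have mean $-d<0$ and variance $s^2$ has expected maximum at most $s^2/(2d)$ (Kingman, 1962). For large $\tau$ the drift here is at most $-\eta/2$. Therefore
$$\mathbb E\sup_x\phi_2\le\frac{16}\eta\,\mathbb E[o_1H(|\epsilon_1|+\tau)]\le C_\eta\,\mathbb E[\epsilon^21\{|\epsilon|>\eta\tau\}]\to0,$$
where $C_\eta$ does not depend on $\tau$.

For $l\ge0$, put
$$S_l=\frac{b_0g+\sum_{j>l}b_j\psi(\epsilon_j)}{(b_0^2+\sum_{j>l}b_j^2)^{1/2}},$$
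with $0/0=0$. If exactly $l$ of the $|\theta_j|$ exceed $\tau$, then
$$\phi_1(x)\le\frac{S_l^2}{2(1-4\eta)}-\frac{(1-4\eta)\,l\tau^2}2 .$$
We have $\mathbb ES_0^2\le1$. Rosenthal's inequality and dominated convergence give $\mathbb ES_l^6=O(1+\mathbb E\psi(\epsilon)^6)=o(\tau^4)$, uniformly in $l$, $b_0$ and $b$. Using $(y-d)_+\le y^3/d^2$ for the terms with $l\ge1$, we obtain
$$\mathbb E\sup_x\phi_1\le\frac1{2(1-4\eta)}+o(1)\sum_{l\ge1}l^{-2}.$$
Letting $\tau\to\infty$ and then $\eta\to0$ completes the proof. ∎
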